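# How Much Independence Does It Take to Force Memorization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown, Bun, Feldman, Smith and Talwar showed that accurate learning can require memorizing entire training examples. Their data come from many small subpopulations whose parameters are drawn independently. We ask how much of this independence is needed.

For their hypercube cluster labeling task, with $n$ examples and $n$ clusters in dimension $d$, there is a sharp threshold at $t^*=(2+o(1))\,n/\log_2 d$. If every $(1+\gamma)t^*$ of the clusters are independent, then every near-optimal learner encodes all but a vanishing fraction of the bits of its singleton examples, about $nd/e$ bits in total. In contrast, there is a prior under which every $(1-\gamma)t^*$ of the clusters are independent, yet a learner with vanishing error memorizes $o(1)$ bits. The lower bound extends to approximate independence.

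We also find the exact threshold for memorizing $\Omega(n)$ bits in every finite task whose examples name their subpopulation, including next-symbol prediction. It is a ratio of two mutual informations. The proofs compare noisy examples from all subpopulations with complete knowledge of a few.

## 1 Introduction

A learner that has seen one example of a rare kind has two ways to prepare for the next. It can store the example, or it can look for regularities that connect this kind to the others in its data. The first option is a privacy risk, since the model then contains the example's incidental details.

Feldman [Fel20] proved that near-optimal learners must fit the labels of rare examples. Brown, Bun, Feldman, Smith and Talwar [BBFST21] proved that they must sometimes store the examples themselves. In both models the second option is removed by assumption: subpopulations are generated independently, so none says anything about another. Brown et al. acknowledge that this simplifies real text and images, and they expect weaker bounds to survive under weaker assumptions.

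This paper asks how much independence forces memorization. We keep the distribution of each individual subpopulation unchanged and allow the subpopulations to depend on one another. Down to a certain degree of independence, the lower bound for cluster labeling holds at full strength. Just below that degree, the need to memorize can disappear entirely.

**Problem setting.** An instance $P=(C_1,\dots,C_N)$ lists the parameters of $N$ subpopulations. An example is generated by choosing $j\in[N]$ uniformly and sampling from the distribution described by $C_j$. Unless stated otherwise, $N=n$. The learner receives a data set $X$ of $n$ examples and outputs a model $M$.

Following [BBFST21], we measure memorization by $I(X;M\mid P)$, the information that the model holds about the sample beyond the population. A *singleton* is an example that is the only one from its subpopulation, and $X_S$ is the set of singletons.

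Each $C_j$ has a fixed *component distribution* $q_c$. The instance is drawn from a *coupling* $q$, meaning any joint distribution with these marginals. The coupling is *$t$-wise independent* if every $t$ of the $C_j$ are independent. The learner knows $q$. Its error is the probability of misclassifying a fresh example, averaged over $P$ and $X$. It is *$\epsilon$-suboptimal* if its error is within $\epsilon$ of the least possible for this $q$ and $n$. Logarithms are base 2 unless written $\ln$.

**Example 1.1 (Hypercube cluster labeling [BBFST21]).** A cluster is a subcube of $\{\pm1\}^d$, in which each coordinate is fixed to a random sign with probability $\rho\approx\sqrt{2\ln n/d}$. An example is a uniform point of a subcube, labeled by the subcube's index. A single example does not show which of its coordinates are the fixed ones. ∎

### 1.1 Our Contributions

**Theorem 1.1 (Informal; see Corollary 3.1 and Theorem 3.2).** *Consider hypercube cluster labeling, fix $\gamma\in(0,1)$, and let*
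$$t^*=\frac{n}{\log(1/\rho)}=(2+o(1))\frac{n}{\log d}.$$

1. *Under every $(1+\gamma)t^*$-wise independent coupling, every $o(1)$-suboptimal learner satisfies*
$$I(X_S;M\mid P)=(1-o(1))\,H(X_S\mid P)=(1/e+o(1))\,nd.$$
2. *Under some $(1-\gamma)t^*$-wise independent coupling, a learner has error $o(1)$ and $I(X;M\mid P)=o(1)$.*

The data set touches about $(1-1/e)n$ subpopulations. If $t$ exceeds that number, $t$-wise independence is as good as full independence for a trivial reason. Feldman [Fel20] makes this observation for label memorization. Our threshold is $o(n)$, so the data set touches far more subpopulations than are assumed independent.

The earlier bounds on memorizing the features of rare examples assume full independence. For hypercube clusters, [BBFST21] proved $\Omega(nd)$ and conjectured the optimal constant in an underlying communication game. Xu [Xu26] recently proved that conjecture. Feldman, Kornowski and Lyu [FKL25] treated other cluster distributions and several examples per cluster. Part 1 gives the optimal constant in the learning task without full independence, and Part 2 shows that its hypothesis is asymptotically the weakest possible.

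**Implications.** Whether memorization is necessary cannot be decided by examining subpopulations a few at a time. An auditor with unlimited data from any fixed $(1-\gamma)t^*$ clusters sees exactly the same distribution under the independent coupling and under the coupling of Part 2. Near-optimal models need $\Omega(nd)$ bits in the first case and only $O(n\log n\log d)$ bits in the second. In particular, pairwise independence guarantees no memorization at all. When $d$ is polynomial in $n$, neither does $n^{0.99}$-wise independence.

The coupling in Part 2 is built from an error-correcting code, and its learner uses exhaustive search. We make no claim that such structure occurs in practice or can be exploited efficiently.

**Variations on the main result.** The lower bound does not need exact independence. Let $\Gamma_t$ be the average total correlation of $t=(1+\gamma)t^*$ clusters (Definition 2.1). Part 1 holds whenever $\Gamma_t=o(n)$. If only $\Gamma_t=o(n\log n)$, constant accuracy on singletons still requires $\Omega(nd)$ bits. This tolerance is optimal, because the coupling of Part 2 has $\Gamma_t=O(n\log n)$.

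A threshold also exists well beyond this one task. Let $C\sim q_c$, and let $V$ consist of a $\mathrm{Poisson}(1)$ number of examples from $C$. Call a randomized function $U$ of $C$ a *hint* if it determines an optimal classifier for $C$.

**Theorem 1.2 (Informal; see Theorem 4.2).** *Fix a nontrivial finite task whose examples name their subpopulation, and let*
$$\alpha^*=\sup_{\text{hints }U}\frac{I(U;V)}{I(U;C)}.$$
*If $\alpha>\alpha^*$, then approximate $\alpha n$-wise independence forces every near-optimal learner to memorize $\Omega(n)$ bits. If $\alpha<\alpha^*$, it is compatible with a near-optimal learner that memorizes $2^{-\Omega(n)}$ bits.*

Here the task is fixed as $n$ grows, and the hidden constants depend on it. Corollary 4.1 evaluates $\alpha^*$ for next-symbol prediction, the other main task of [BBFST21].

### 1.2 Techniques: Erasures, Patching, and Signatures

**Erasures.** Write $L=\log(1/\rho)$. We prove that $m$ examples from a cluster preserve at most an $m/(L-4)$ fraction of any information about that cluster. A hybrid argument then shows that $n$ examples exhibit no more dependence than about $n/L$ randomly chosen clusters revealed in full. Above the threshold, the rest of the data therefore says almost nothing about a test point from a given cluster.

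**Patching.** Under a general coupling we have no description of the optimal learner. We instead show that a model which forgets too much can be improved by adding back rules for the forgotten examples. Both lower bounds use this argument.

**Signatures.** A cluster can be recognized from $O(\log n)$ of its fixed coordinates, which we call its signature. Naming one fixed coordinate and its sign costs about $L$ bits. Each example supplies one bit of evidence about it. We let the $n$ signatures form a Reed–Solomon codeword with $t$ degrees of freedom. The evidence identifies the codeword once $n>tL$.

### 1.3 Related Concepts: Smoothing, Wiretap Channels, and Data Processing

**Smoothing.** The comparison between noise and erasures is due to Samorodnitsky [Sam16] for binary symmetric noise. Polyanskiy and Wu [PW17] give a version for general channels using the worst-case contraction coefficient. Pathegama and Barg [PB23] apply such inequalities to show that noisy codewords are nearly uniform, and Haramaty, Lee and Viola [HLV18] study bounded independence plus noise against restricted tests. Corollary 2.2 is a variant of these comparisons. We need the coefficient at the prior $q_c$, since the worst-case coefficient for hypercube clusters is 1.

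**Wiretap channels.** In the type II wiretap channel [OW84], an eavesdropper sees any $\alpha$ fraction of the transmitted symbols. Goldfeld, Cuff and Permuter [GCP16] found its capacity when the legitimate receiver's channel is noisy. In our notation, their formula maximizes $I(U;V)-\alpha I(U;C)$. Theorem 1.2 uses their soft-covering lemma and the telescoping method of Csiszár and Körner [CK78]. The new step is to show that any near-optimal learner that memorizes little yields a hint.

**Data processing.** Strong data processing inequalities also underlie the memorization bounds of [BBFST21, FKL25, FLT26]. There they limit what a function of the sample knows about the instance or the test point. We use the opposite direction, limiting what a function of the instance knows about the sample.

### 1.4 Organization of This Paper

Section 2 defines our measure of dependence and proves the comparison with erasures. Section 3 treats hypercube cluster labeling. Section 4 treats next-symbol prediction and general finite tasks.

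## 2 Couplings, Noise, and Erasures

We write $D$ for relative entropy and $h$ for binary entropy. We treat models as deterministic classifiers. This loses nothing in a lower bound, because sampling a randomized model's coins in advance preserves its error and adds no information about $X$.

### 2.1 Measuring Dependence

**Definition 2.1.** The *total correlation* of $V=(V_1,\dots,V_N)$ is $\mathrm{TC}(V)=\sum_jH(V_j)-H(V)$. It equals the divergence of the law of $V$ from the product of its marginals. For a coupling and a set $T\subseteq[N]$, let $\Gamma(T)=\mathrm{TC}((C_j)_{j\in T})$. Let $\Gamma_t$ be the average of $\Gamma(T)$ over sets of size $t$. ∎

The quantity $\Gamma_t$ is nondecreasing in $t$, and it vanishes exactly for $t$-wise independent couplings. If the $C_j$ are independent given a latent variable $\Theta$, then $\Gamma_t\le t\max_jI(C_j;\Theta)$.

**Definition 2.2.** For a channel $K$ and an input distribution $\mu$, let $\eta(\mu,K)$ be the least $\eta\ge0$ such that $D(\nu K\|\mu K)\le\eta\, D(\nu\|\mu)$ for all $\nu\ll\mu$. ∎

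Suppose that $C\sim\mu$, that $V$ is the output of $K$ on $C$, and that $U-C-V$ is a Markov chain. Averaging the definition over $U$ gives $I(U;V)\le\eta(\mu,K)\,I(U;C)$. We also use tensorization: $\eta(\mu^{\otimes d},K^{\otimes d})=\eta(\mu,K)$ [PW24, Proposition 33.11].

### 2.2 Central Reduction: From Examples to Erasures

**Lemma 2.1.** *Let $W$ and $V=(V_1,\dots,V_N)$ have finite entropy and be jointly distributed with $P$. Independently of all of these, form $T\subseteq[N]$ by including each $j$ independently with probability $\eta_j$. Put $E_j=C_j$ for $j\in T$ and $E_j=\bot$ otherwise, and let $U_j=(W,V_{<j},E_{>j})$. Then*
$$\sum_{j=1}^N\big[I(U_j;V_j)-\eta_jI(U_j;C_j)\big]=\mathrm{TC}(V)+I(W;V)-\mathbb E\,\Gamma(T)-I(W;E).$$

*Proof.* Define
$$\Phi_j=\sum_{i\le j}H(V_i)+\sum_{i>j}H(E_i)-H(V_{\le j},E_{>j}\mid W).$$
The chain rule gives $\Phi_j-\Phi_{j-1}=I(U_j;V_j)-I(U_j;E_j)$. The event $j\in T$ is independent of $(U_j,C_j)$, so $I(U_j;E_j)=\eta_jI(U_j;C_j)$.

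At the endpoints, $\Phi_N=\mathrm{TC}(V)+I(W;V)$ and $\Phi_0=\mathrm{TC}(E)+I(W;E)$. Finally, $E$ determines $T$ and the indicators of $T$ are independent, so $\mathrm{TC}(E)=\mathbb E\,\Gamma(T)$. ∎

**Corollary 2.2.** *Suppose each $V_j$ is obtained by passing $C_j$ through a channel $K_j$, independently across $j$. If $\eta(q_c,K_j)\le\eta_j\le1$ for all $j$, then $\mathrm{TC}(V)\le\mathbb E\,\Gamma(T)$.*

*Proof.* Take $W$ constant. Then $U_j-C_j-V_j$ is a Markov chain, so every summand in Lemma 2.1 is at most zero. ∎

## 3 Hypercube Cluster Labeling

### 3.1 Task Description and Main Result

**Definition 3.1 ($q_{HC}$ component distribution).** A cluster $C\in\{+1,-1,*\}^d$ has independent entries, equal to each of $\pm1$ with probability $\rho/2$. An example from cluster $j$ is obtained by replacing the stars of $C_j$ with independent uniform signs. Its label is $j$. ∎

Let $L=\log(1/\rho)$. Asymptotic statements in this section refer to $n\to\infty$ with
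$$N=n,\qquad n^{0.1}\le d\le2^{n^{1/3}},\qquad\rho^2d=2\ln n+o(\sqrt{\ln n}).$$
This includes the choice of $\rho$ in [BBFST21], and it gives $L=(\frac12-o(1))\log d$.

The expected number of singletons is $\mu_1n$, where $\mu_1=(1-1/n)^{n-1}\to1/e$. Given $P$ and the labels, their feature vectors are independent, with average entropy $(1-\rho)d$. Hence
$$H(X_S\mid P)=(\mu_1+o(1))\,nd.\tag{1}$$

**Corollary 3.1.** *Fix $\gamma\in(0,1)$. Under every $\lceil(1+\gamma)n/L\rceil$-wise independent coupling, every $o(1)$-suboptimal learner has $I(X_S;M\mid P)=(1-o(1))H(X_S\mid P)$. Under some $\lfloor(1-\gamma)n/L\rfloor$-wise independent coupling, an $o(1)$-suboptimal learner has $I(X;M\mid P)=o(1)$.*

This follows from (1) and the next theorem, which also covers approximate independence.

**Theorem 3.2.** *Fix $\gamma\in(0,1)$, and put $t_+=\lceil(1+\gamma)n/L\rceil$ and $t_-=\lfloor(1-\gamma)n/L\rfloor$.*

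1. *If $\Gamma_{t_+}=o(n\log n)$, then every learner satisfies*
$$I(X_S;M\mid P)\ge(\sigma-o(1))\,nd,$$
*where $\sigma$ is the probability that the test point comes from a singleton's cluster and is classified correctly.*
2. *If $\Gamma_{t_+}=o(n)$, then every $\epsilon$-suboptimal learner satisfies*
$$I(X_S;M\mid P)\ge(1/e-2\epsilon-o(1))\,nd.$$
3. *For large $n$, there is a $t_-$-wise independent coupling with $\Gamma_{t_+}=O(n\log n)$ for which some learner has error at most $2/n^2$, outputs a model of $O(n\log n\log d)$ bits, and satisfies $I(X;M\mid P)\le n^{-\omega(1)}$.*

Since $X_S$ is a function of $X$, Parts 1 and 2 also bound $I(X;M\mid P)$.

**Remark 1.** Part 1 covers every hierarchical prior in which the clusters are independent given a shared variable that reveals $o(\log n\log d)$ bits about each of them. The prior in Part 3 is hierarchical, and its shared variable reveals $O(\log n\log d)$ bits about each.

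We first bound what the rest of the data says about a test point. We then count the examples that one decision region can serve, and combine the two bounds. The construction for Part 3 comes last.

### 3.2 Contraction for Hypercube Clusters

**Lemma 3.3.** *Let $K_m$ map a cluster to $m$ independent examples from it. If $L\ge5$, then $\eta(q_{HC},K_m)\le m/(L-4)$.*

The leading constant determines the threshold. The first step is in the spirit of the distribution-dependent Pinsker inequality of [OW05].

*Proof.* By tensorization we may take $d=1$. In this proof divergences are in nats.

*One example, general prior.* Let $\mu$ be any distribution on $\{+1,-1,*\}$ with $\mu(+1),\mu(-1)\le r=2^{-x}$, where $x\ge5$. We claim that
$$\eta(\mu,K_1)\le\frac1{x-4}.\tag{2}$$
Fix $\nu\ll\mu$ and let $\Delta_\pm=\nu(\pm1)-\mu(\pm1)$. Let $u$ and $u_0$ be the means of the output sign under $\nu$ and $\mu$. Then $u-u_0=\Delta_+-\Delta_-$ and $|u_0|\le r$.

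For $s\in[0,1]$ put $u_s=(1-s)u_0+su$. Since $|u_s|\le(1-s)r+s$, we have $1-u_s^2\ge(1-s)(1-r)(1+s)$. Taylor's formula gives
$$D(\nu K_1\|\mu K_1)=(u-u_0)^2\int_0^1\frac{1-s}{1-u_s^2}\,ds\le\frac{\ln2}{1-r}\,(\Delta_+-\Delta_-)^2.$$

On the input side, $D(\nu\|\mu)=\sum_c\varphi(\nu(c),\mu(c))$, where
$$\varphi(a,b)=a\ln\frac ab-a+b=(a-b)^2\int_0^1\frac{1-s}{(1-s)b+sa}\,ds.$$
When $b\le r$ and $a\le1$, the integral is at least $(\ln(1/r)-1+r)/(1-r)^2$, and hence at least $\ell:=\ln(1/r)-1$. When $a\le b\le r$, it is at least $1/(2r)$.

If $\Delta_+\Delta_-\ge0$, then $(\Delta_+-\Delta_-)^2\le\Delta_+^2+\Delta_-^2\le D(\nu\|\mu)/\ell$. Otherwise one of the two is negative, and Cauchy–Schwarz gives $(\Delta_+-\Delta_-)^2\le(1/\ell+2r)D(\nu\|\mu)$. Therefore
$$\eta(\mu,K_1)\le\frac1{1-r}\Big(\frac1{x-\log e}+2r\ln2\Big)\le\frac1{x-1.5}+2r\le\frac1{x-4}.$$
The middle step uses $x\ge5$, and the last uses $2^x\ge x^2$. This proves (2).

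*Several examples.* Assume $m\le L-4$, since otherwise the lemma is trivial. Take $\mu=q_{HC}$ and any $\nu$. For a sequence $y$ of $i$ observed signs, let $\mu_y$ and $\nu_y$ be the posteriors. Bayes' rule gives
$$\mu_y(\pm1)\le\frac{\rho/2}{(1-\rho)2^{-i}}\le2^{i-L}.$$
Let $D_i=\mathbb E_{y\sim\nu K_i}D(\nu_y\|\mu_y)$. For $i<m$, the chain rule and (2) give
$$D_i-D_{i+1}=\mathbb E_y\,D(\nu_yK_1\|\mu_yK_1)\le\frac{D_i}{L-i-4}.$$
Thus
$$D_m\ge D_0\prod_{i=0}^{m-1}\frac{L-i-5}{L-i-4}=D_0\Big(1-\frac m{L-4}\Big).$$
The lemma follows because $D(\nu K_m\|\mu K_m)=D_0-D_m$. ∎

### 3.3 Little Information from Other Clusters

**Proposition 3.4.** *Let $N$ be arbitrary, $L\ge5$, $\gamma\in(0,1)$, and $(1+\gamma)k/(L-4)\le t\le N$. Choose a list of $k$ labels independently of $P$, and draw one example for each entry. Suppose that $\Gamma_t=0$, or that the law of the label list is invariant under permutations of $[N]$. Then the divergence of the law of these labeled examples from their law under the independent coupling is at most*
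$$\Gamma_t+2kd\,e^{-\gamma^2k/(3L)}.$$

*Proof.* Fix the labels, and let $V_j$ be the list of the $m_j$ examples with label $j$. The divergence in question is the average of $\mathrm{TC}(V)$ over the labels.

Apply Corollary 2.2 with $\eta_j=\min\{1,m_j/(L-4)\}$. Then $\mathbb E|T|\le k/(L-4)$, so a Chernoff bound gives $\Pr[|T|>t]\le e^{-\gamma^2k/(3L)}$. We always have $\Gamma(T)\le|T|\,d\log3\le2kd$.

It remains to bound the contribution of sets with $|T|\le t$. It is zero if $\Gamma_t=0$. In the invariant case, after averaging over the labels, $T$ is uniform given its size, so the contribution is at most $\Gamma_t$. ∎

**Remark 2.** When $\Gamma_t=0$, the proposition allows arbitrary mixture weights, including long-tailed ones. With $k=n+1$, it says that the training set and test point together are statistically close to those of the independent model.

Return to $N=n$. Let $X_j$ be the list of training points with label $j$, let $m_j$ be its length, and let $X_{-j}$ be the list of the remaining labeled examples. Let $Z$ be the test point and $J$ its label. Define
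$$b=I(Z;X\mid X_J,J).$$

**Lemma 3.5.** *We have $b\le4(\Gamma_{t_+}+o(1))/(\gamma n)$ and $I(Z;X_{-J}\mid J)\le4b$.*

*Proof.* Let $Z_j$ be a fresh example from cluster $j$, and let $b_j=I(Z_j;X\mid X_j)$. Then $b$ is the average of the $b_j$.

Choose a uniformly random list $R$ of $r=\lceil\gamma n/4\rceil$ distinct labels, and append $(Z_j)_{j\in R}$ to the data. Since $(1+\gamma/4)^2<1+\gamma$, Proposition 3.4 applies for large $n$ with $k=n+r$, $t=t_+$, and $\gamma/4$ in place of $\gamma$. Its error term is $o(1)$ because $n/L\ge n^{2/3}$ and $\log d\le n^{1/3}$.

For fixed labels and $R$, the total correlation of the enlarged data, grouped by cluster, is
$$\mathrm{TC}(X_1,\dots,X_n)+\sum_{j\in R}H(Z_j\mid X_j)-H((Z_j)_{j\in R}\mid X)\ \ge\ \sum_{j\in R}\big[H(Z_j\mid X_j)-H(Z_j\mid X)\big].$$
Given $m_j$, the pair $(X_j,Z_j)$ is independent of the labels. So the right side averages to $rb$, which proves the first claim.

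Given $m_j=m$, the list $X_{-j}$ consists of $n-m$ examples from the mixture of the other clusters. By data processing, $I(Z_j;X_{-j}\mid m_j=m)$ is largest at $m=0$. There it is at most $b_j/\Pr[m_j=0]\le4b_j$. Since $m_j$ is independent of $Z_j$, we get $I(Z_j;X_{-j})\le4b_j$. Now average over $j$. ∎

### 3.4 A Small Decision Region Serves Few Examples

Let $N_\rho(x)$ be a noisy copy of $x$ that keeps each sign independently with probability $(1+\rho)/2$. Given one example $x$ from a cluster, a second example is distributed as $N_\rho(x)$.

Counting the examples that one decision region can serve is also Xu's approach to the independent case [Xu26]. We give a short proof of the form we need.

**Lemma 3.6.** *Fix $\lambda\in(0,1/10)$ and let $\theta=2n^{-\lambda^2/10}$. For large $n$ and every $A\subseteq\{\pm1\}^d$ of density at most $n^{\lambda-1}$, the set*
$$G(A)=\{x:\Pr[N_\rho(x)\in A]\ge\theta\}$$
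*has at most $2n^{4\lambda}\,2^{h(5\lambda)d}$ elements.*

*Proof.* Assume $G(A)$ is nonempty. The density of $N_\rho(x)$ with respect to the uniform distribution is $g_x(z)=\prod_i(1+\rho x_iz_i)$.

For $z\sim N_\rho(x)$, the variable $\ln g_x(z)$ is a sum of $d$ independent terms, each with range at most $3\rho$. Its mean is $(1+o(1))\rho^2d/2\le(1+\lambda)\ln n$. By Hoeffding's inequality,
$$\Pr[g_x(z)>n^{1+2\lambda}]\le\exp\Big(-\frac{2\lambda^2\ln^2n}{9\rho^2d}\Big)\le\frac\theta2.$$
Let $\hat g_x=g_x\cdot\mathbf 1[g_x\le n^{1+2\lambda}]$. For $x\in G(A)$ and uniform $z$, we get $\mathbb E_z[\mathbf 1_A\hat g_x]\ge\theta/2$.

Average this over $x\in G(A)$ and apply Cauchy–Schwarz. With $x,x'$ independent and uniform in $G(A)$,
$$\frac{\theta^2}4\le n^{\lambda-1}\,\mathbb E_{x,x',z}[\hat g_x\hat g_{x'}]\le n^{3\lambda}\,\mathbb E_{x,x',z}\sqrt{g_xg_{x'}}=n^{3\lambda}\,\mathbb E_{x,x'}(1-\rho^2)^{d_H(x,x')/2}.$$
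Since $\theta^2/4\ge n^{-\lambda}$, the last expectation is at least $n^{-4\lambda}$. Pairs at Hamming distance above $5\lambda d$ contribute at most $e^{-5\lambda\rho^2d/2}\le n^{-4\lambda}/2$ to it. Hence
$$\tfrac12n^{-4\lambda}\le\Pr[d_H(x,x')\le5\lambda d]\le\frac{2^{h(5\lambda)d}}{|G(A)|}.\qquad∎$$

### 3.5 Completing the Lower Bounds

*Proof of Theorem 3.2, Parts 1 and 2.* Fix $\lambda\in(0,1/10)$. Call a label $j$ *wide* if $M^{-1}(j)$ has density above $n^{\lambda-1}$. At most $n^{1-\lambda}$ labels are wide. Put $G_j=\emptyset$ if $j$ is wide, and $G_j=G(M^{-1}(j))$ otherwise.

When $m_j=1$, write $x_j$ for the singleton. Call it *kept* if $x_j\in G_j$ and *lost* otherwise. Let $\mathsf{Kept}$ and $\mathsf{Lost}$ be the events that the test point's cluster has a kept or a lost singleton. Their probabilities sum to $\mu_1$.

*Kept singletons are memorized.* Given $M$, we can describe $X_S$ as follows. Use $2n$ bits to say which labels have kept or lost singletons. Then use $h(5\lambda)d+O(\log n)$ bits for each kept singleton, by Lemma 3.6, and $d$ bits for each lost one. Thus
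$$H(X_S\mid M,P)\le H(X_S\mid M)\le\big(\Pr[\mathsf{Lost}]+h(5\lambda)+o(1)\big)\,nd.$$
Together with (1), this gives
$$I(X_S;M\mid P)\ge\big(\Pr[\mathsf{Kept}]-h(5\lambda)-o(1)\big)\,nd.\tag{3}$$

*The model fails on the clusters of lost singletons.* Draw $Z'$ from the law of $Z$ given $(X_J,J)$, using fresh randomness. Because $M$ is generated from $X$,
$$D\big(\mathrm{law}(J,X,M,Z)\,\big\|\,\mathrm{law}(J,X,M,Z')\big)=b.\tag{4}$$
When $m_J=1$, we have $Z'\sim N_\rho(x_J)$ conditionally on $(J,X,M)$. Also, $J$ is uniform and independent of $M$. Hence
$$\Pr[\mathsf{Lost},\,M(Z')=J]\le\theta+n^{-\lambda}.$$
If an event has probability $p$ under one law and $p'$ under another, their divergence is at least $p\log(1/p')-1$. Under either hypothesis of the theorem, Lemma 3.5 gives $b=o(\log n)$. Therefore
$$\Pr[\mathsf{Lost},\,M(Z)=J]\le\frac{b+1}{\log(1/(\theta+n^{-\lambda}))}=o(1).\tag{5}$$
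It follows that $\Pr[\mathsf{Kept}]\ge\sigma-o(1)$. Since $\lambda$ can be arbitrarily small, (3) proves Part 1.

*A near-optimal learner loses few singletons.* Now suppose $\Gamma_{t_+}=o(n)$, so that $b=o(1)$. Say that $z$ is *near* $x$ if $\langle x,z\rangle\ge\tau:=\sqrt{2d\ln(n\ln n)}$.

A uniform point is near $x$ with probability at most $1/(n\ln n)$, by Hoeffding's inequality. Our assumption on $\rho$ gives $\tau-\rho d=o(\sqrt d)$. So $N_\rho(x)$ is near $x$ with probability $\frac12+o(1)$, by the Berry–Esseen theorem.

Consider the learner that computes $M$ and then outputs the following model $M'$. If $z$ is near some lost singleton, $M'(z)$ is the least label of such a singleton. Otherwise $M'(z)=M(z)$.

Let $\mathsf{Clash}$ be the event that $Z$ is near a training point whose label is not $J$. Given $J$, the point $Z$ is uniform. If it were also independent of $X_{-J}$, then $\mathsf{Clash}$ would have probability at most $1/\ln n$. Lemma 3.5 and Pinsker's inequality therefore give $\Pr[\mathsf{Clash}]=o(1)$.

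Outside $\mathsf{Clash}$, the only change $M'$ can make is to answer $J$. Hence
$$\Pr[M'(Z)=J]-\Pr[M(Z)=J]\ge\Pr[\mathsf{Lost},\,Z\text{ near }x_J]-\Pr[\mathsf{Lost},\,M(Z)=J]-2\Pr[\mathsf{Clash}].$$
By (4) and Pinsker's inequality, the first term on the right is $\frac12\Pr[\mathsf{Lost}]+o(1)$. The second is $o(1)$ by (5). The left side is at most $\epsilon$, since the original learner is $\epsilon$-suboptimal.

Thus $\Pr[\mathsf{Lost}]\le2\epsilon+o(1)$ and $\Pr[\mathsf{Kept}]\ge1/e-2\epsilon-o(1)$. Letting $\lambda\to0$ in (3) proves Part 2. ∎

### 3.6 Learning without Memorization below the Threshold

*Proof of Theorem 3.2, Part 3.* Write $t=t_-$ and $B=\lceil3\log n\rceil$. Let $w$ be the power of two in $[(\ln d)^2/\rho,\ 2(\ln d)^2/\rho)$. Then $\log(2w)=(1+o(1))L$. Since $\rho d\ge\sqrt d$, we have $Bw\le d$ for large $n$. Fix $B$ disjoint blocks of $w$ coordinates.

*Signatures.* A *signature* specifies one coordinate and one sign in each block. There are $Q=(2w)^B\ge n^3$ signatures. A point *matches* a signature if it has the specified signs at all $B$ specified coordinates.

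Given a cluster $C\sim q_{HC}$, draw a signature as follows. In each block, take a uniformly random fixed coordinate together with its value. If the block has no fixed coordinate, take a uniform coordinate and sign. By symmetry, the resulting signature is uniformly distributed.

Call $C$ *proper* if every block has a fixed coordinate. This fails with probability at most $Be^{-\rho w}=n^{-\omega(1)}$. Every example from a proper cluster matches its signature.

*The coupling.* Let $a_1,\dots,a_n$ be distinct elements of the field $\mathbb F_Q$. Let $\pi_1,\dots,\pi_n$ be bijections from $\mathbb F_Q$ to the signatures, to be fixed below.

Draw a uniformly random polynomial $f$ of degree less than $t$, and set $U_j=\pi_j(f(a_j))$. Independently for each $j$, draw $C_j$ from the conditional law of a cluster given that its signature is $U_j$.

Any $t$ of the values $f(a_j)$ are independent and uniform; this is the classical construction of [Jof74]. So for every choice of bijections we obtain a $t$-wise independent coupling of $q_{HC}$. By data processing, $\Gamma(T)\le\mathrm{TC}((U_j)_{j\in T})\le|T|\log Q$. In particular, $\Gamma_{t_+}=O(n\log n)$.

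*The learner.* A polynomial $g$ of degree less than $t$ is *consistent* if, for every $j$, all training points with label $j$ match $\pi_j(g(a_j))$. Let $\hat f$ be the first consistent polynomial, or $0$ if there is none.

The model is the list of signatures $\pi_j(\hat f(a_j))$, which takes $n\log Q=O(n\log n\log d)$ bits. It labels a point by the first signature that the point matches, and by $1$ if it matches none.

*Decoding succeeds.* For the moment, let the $\pi_j$ be independent uniformly random bijections. The polynomial $f$ is consistent whenever all clusters are proper. It remains to exclude the other polynomials.

Choose a constant $k$ with $\mathbb E\min\{\mathrm{Poisson}(1),k\}>1-\gamma/4$, and put $\bar m_j=\min\{m_j,k\}$. Changing one training label changes $\sum_j\bar m_j$ by at most one. By McDiarmid's inequality, except with probability $2^{-\Omega(n)}$,
$$\sum_j\bar m_j\ge(1-\gamma/2)\,n.\tag{6}$$

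Condition on $f$ and on labels satisfying (6), and fix $g\ne f$. The triples $(\pi_j,C_j,X_j)$ are now independent across $j$. Each $C_j$ still has law $q_{HC}$, because $\pi_j$ is random.

Suppose $g(a_j)\ne f(a_j)$. Given $(U_j,C_j,X_j)$, the signature $\pi_j(g(a_j))$ is uniform among the $Q-1$ signatures other than $U_j$. An independent uniform signature is matched by all of $m\ge1$ examples from a cluster with probability $(\rho/2+(1-\rho)2^{-m})^B$. So for every value of $m_j$, the examples with label $j$ all match $\pi_j(g(a_j))$ with probability at most
$$\frac Q{Q-1}\Big(2^{-\bar m_j}(1+2^k\rho)\Big)^B.$$

The two polynomials agree at fewer than $t$ points, and those labels contribute at most $kt=o(n)$ to (6). Multiplying over the other labels, $g$ is consistent with probability at most $2^{-Bn(1-\gamma/2-o(1))}$.

There are $Q^t\le2^{Bn(1-\gamma+o(1))}$ polynomials. A union bound, together with the two failure events above, gives
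$$p:=\Pr[\hat f\ne f]\le n^{-\omega(1)}.$$
This holds on average over the bijections, so we can fix bijections for which it holds.

*Error and memorization.* For $i\ne J$, the signature $U_i$ is uniform and independent of the test point, since $t\ge2$. The test point matches it with probability $2^{-B}\le n^{-3}$. The error is therefore at most
$$p+\Pr[C_J\text{ is not proper}]+n^{-2}\le2/n^2.$$
Finally, $X$ is independent of $f$ given $P$, and $M$ is a function of $\hat f$. Fano's inequality gives
$$I(X;M\mid P)\le I(X;f\mid P)+H(\hat f\mid f)\le h(p)+p\,t\log Q\le n^{-\omega(1)}.\qquad∎$$

## 4 Next-Symbol Prediction and General Finite Tasks

### 4.1 Task Description and Main Result

**Definition 4.1 (Finite task with identifiers).** Fix finitely many distinct distributions $p_c$ on a finite set $\mathcal Z\times\mathcal Y$, and a component distribution $q_c$ giving each of them positive probability. An example is $((j,z),y)$, where $j\in[n]$ is uniform and $(z,y)\sim p_{C_j}$. The model sees $(j,z)$ and predicts $y$.

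The *regret* $\mathrm{Reg}(f,c)$ of a classifier $f:\mathcal Z\to\mathcal Y$ is its error on $p_c$ minus the least possible error on $p_c$. The task is *nontrivial* if no classifier has zero regret for every $c$. ∎

**Definition 4.2 (Hints).** Let $C\sim q_c$, and let $V$ be a list of $\mathrm{Poisson}(1)$ many independent samples from $p_C$. A *hint* is a finite-valued variable $U$, together with classifiers $f_u$, such that $U-C-V$ is a Markov chain and $\mathrm{Reg}(f_U,C)=0$ almost surely. Set
$$\alpha^*=\sup_{\text{hints }U}\frac{I(U;V)}{I(U;C)}.\qquad∎$$

In a nontrivial task no hint is independent of $C$, so the ratios are well defined. Taking $U=C$ shows that $\alpha^*>0$. Since $V$ is empty with probability $1/e$, we have $\alpha^*\le1-1/e$. Equality holds when each subpopulation simply has a noiseless label. For that task, the condition noted by Feldman [Fel20] is asymptotically tight.

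In *next-symbol prediction* [BBFST21], $C$ is a uniform string in $\{0,1\}^d$. An example chooses $\ell\in\{0,\dots,d-1\}$ uniformly and flips each of the first $\ell+1$ bits of $C$ with probability $\delta/2$. The first $\ell$ resulting bits form $z$, and the last is $y$.

**Corollary 4.1.** *Fix $d\ge1$ and $\delta\in(0,1)$. Let $\kappa_\delta(\lambda)$ be the mutual information between a uniform bit and $\mathrm{Poisson}(\lambda)$ many copies of it, each flipped with probability $\delta/2$. For next-symbol prediction, the threshold in Theorem 4.2 is*
$$\alpha^*=\frac1d\sum_{i=1}^d\kappa_\delta(i/d).$$

This tends to $\int_0^1(1-e^{-\lambda})\,d\lambda=1/e$ as $\delta\to0$ and $d\to\infty$. The general statement is as follows.

**Theorem 4.2.** *Fix a nontrivial finite task with identifiers, and fix $\alpha\in(0,1]$.*

1. *If $\alpha<\alpha^*$, there are couplings with $\Gamma(T)\le2^{-\Omega(n)}$ for all $|T|\le\alpha n$, and $2^{-\Omega(n)}$-suboptimal learners for them with $I(X;M\mid P)\le2^{-\Omega(n)}$.*
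2. *If $\alpha>\alpha^*$, there is $\epsilon>0$ such that the following holds for all large $n$. Under every coupling with $\Gamma_{\lfloor\alpha n\rfloor}\le\epsilon n$, every $\epsilon$-suboptimal learner has $I(X;M\mid P)\ge\epsilon n$.*

**Remark 3.** Part 2 includes exactly $\lfloor\alpha n\rfloor$-wise independent couplings. In Part 1 the independence holds up to an exponentially small error, whereas in Theorem 3.2 it was exact.

### 4.2 Learning without Memorization below the Threshold

We use two published facts about finite alphabets. In both, a random codebook has independent entries distributed as $U$, and a uniformly random codeword is sent through a memoryless channel.

- **Soft covering** [GCP16, Lemma 1]. If $R>I(U;C)$, there are $c_1,c_2>0$ such that the following holds for large $t$. Take $\lfloor2^{Rt}\rfloor$ codewords of length $t$ and the channel $U\to C$. Except with probability $\exp(-e^{c_2t})$ over the codebook, the output law has divergence at most $e^{-c_1t}$ from $q_c^{\otimes t}$.
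- **Random coding** [Gal68, Section 5.6]. If $\beta<I(U;V')$, take at most $2^{\beta n}$ codewords of length $n$ and the channel $U\to V'$. Maximum-likelihood decoding then fails with probability $2^{-\Omega(n)}$, averaged over the codebook.

*Proof of Theorem 4.2, Part 1.* Choose a hint $U$ and a number $\beta$ with $\alpha I(U;C)<\beta<I(U;V)$. Let $V'$ consist of $\min\{\mathrm{Poisson}(\lambda),k\}$ samples from $p_C$. For $\lambda<1$ close to 1 and $k$ large, we have $I(U;V')>\beta$.

*The coupling.* Put $t=\lfloor\alpha n\rfloor$ and draw $\lfloor2^{\beta t/\alpha}\rfloor$ codewords $u(w)$ of length $n$. To generate an instance, pick a uniform index $W$. Independently for each $j$, draw $C_j$ from the law of $C$ given $U=u_j(W)$.

Apply soft covering with $R=\beta/\alpha$ to each of the at most $2^n$ sets of $t$ positions. Combined with random coding and Markov's inequality, this lets us fix a codebook with two properties:

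- Every $t$ of the $C_j$ have divergence $2^{-\Omega(n)}$ from $q_c^{\otimes t}$.
- Given an independent list of type $V'$ from each subpopulation, $W$ can be decoded with failure probability $2^{-\Omega(n)}$.

The marginal law $\mu_j$ of $C_j$ may differ slightly from $q_c$. By Pinsker's inequality, $\mu_j\le(1+\xi)q_c$ pointwise for all $j$, where $0<\xi\le2^{-\Omega(n)}$. With probability $\xi/(1+\xi)$, we discard the instance and instead draw the $C_j$ independently from the distributions $((1+\xi)q_c-\mu_j)/\xi$. The marginals are now exactly $q_c$. By convexity of divergence, $\Gamma(T)\le2^{-\Omega(n)}+O(\xi n)=2^{-\Omega(n)}$ for $|T|\le t$.

*The learner.* The learner draws $n'\sim\mathrm{Poisson}(\lambda n)$, which exceeds $n$ with probability $2^{-\Omega(n)}$. It groups its first $n'$ examples by identifier and keeps the first $k$ in each group. Up to that failure event, this produces independent lists of type $V'$. It decodes an index $\hat W$ and uses $f_{u_j(\hat W)}$ on subpopulation $j$.

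Except with probability $2^{-\Omega(n)}$, we have $\hat W=W$ and all these classifiers have zero regret. Since $X$ is independent of $W$ given $P$, Fano's inequality gives $I(X;M\mid P)\le H(\hat W\mid W)\le2^{-\Omega(n)}$. ∎

### 4.3 A Learner That Memorizes Little Yields a Hint

**Lemma 4.3.** *Let $0<\alpha'<\alpha$. Suppose that along a sequence $n\to\infty$ there are couplings with $\Gamma_{\lfloor\alpha n\rfloor}=o(n)$ and $o(1)$-suboptimal learners with $I(X;M\mid P)=o(n)$. Then there are discrete variables $U$, jointly distributed with the pair $(C,V)$ of Definition 4.2, and classifiers $F$ determined by $U$, such that*

(a) $I(U;V)\ge\alpha'I(U;C)-o(1)$,

(b) $I(U;V\mid C)=o(1)$,

(c) $\mathbb E\,\mathrm{Reg}(F,C)=o(1)$.

*Proof.* Write $M=(F_1,\dots,F_n)$, with one classifier for each identifier. Extend $X$ to an infinite sequence of examples from $P$, and draw $n'\sim\mathrm{Poisson}(n)$ independently. Let $V_j$ list the pairs $(z,y)$ with identifier $j$ among the first $n'$ examples, and put $\mathbf V=(V_1,\dots,V_n)$.

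Given $P$, the $V_j$ are independent, and each $(C_j,V_j)$ is distributed as $(C,V)$. Since $M$ is generated from $X$,
$$I(M;\mathbf V\mid P)\le I(M;X\mid P)=o(n).\tag{7}$$

Given $\mathbf V$, the sequence of the first $\max\{n,n'\}$ identifiers is independent of $P$. Together with $\mathbf V$, it determines all but $(n-n')_+$ of the pairs $(z,y)$ in $X$. As $\mathbb E|n-n'|\le\sqrt n$, we get $I(M;P\mid\mathbf V)\le I(X;P\mid\mathbf V)=O(\sqrt n)$. Thus
$$I(M;P)\le I(M;\mathbf V)+O(\sqrt n).\tag{8}$$

Apply Lemma 2.1 to $\mathbf V$, with $W=M$ and every $\eta_j=\alpha'$. Let $J$ be an independent uniform index, and set
$$U=(J,U_J),\qquad C=C_J,\qquad V=V_J,\qquad F=F_J.$$
All the pairs $(C_j,V_j)$ have the same law. So each mutual information in (a) and (b) is the average over $j$ of the corresponding one for $(U_j,C_j,V_j)$.

*Proof of (a).* The set $T$ has size at most $\alpha n$ except with probability $2^{-\Omega(n)}$, so $\mathbb E\,\Gamma(T)=o(n)$. Also $I(M;E)\le I(M;P)$ and $\mathrm{TC}(\mathbf V)\ge0$. By (8), the right side of Lemma 2.1 is at least $-o(n)$. Divide by $n$.

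*Proof of (b).* The variables $E_{>j}$ are generated from $P$ with independent coins. Also, $V_j$ is independent of $(P,V_{<j})$ given $C_j$. Hence
$$I(U_j;V_j\mid C_j)\le I(M,V_{<j},P;V_j\mid C_j)=I(M;V_j\mid P,V_{<j}).$$
These terms sum to the left side of (7).

*Proof of (c).* Fix $k$. Let $r_k$ be the expected regret of empirical risk minimization on $k$ samples from $p_C$. There are finitely many classifiers, so $r_k\to0$ as $k\to\infty$.

Let $m_j$ be the number of examples in $X$ with identifier $j$. Consider the learner that replaces $F_j$ by the empirical risk minimizer on those examples whenever $m_j=k$. It can improve on the original learner by only $o(1)$, so
$$\mathbb E\big[\mathrm{Reg}(F,C)\,\mathbf 1[m_J=k]\big]\le r_k\Pr[m_J=k]+o(1).$$

We have $m_J=|V|$ except with probability at most $\mathbb E|n-n'|/n=o(1)$. The length $|V|$ is independent of $C$, so (b) gives $I(F,C;|V|)=o(1)$. By Pinsker's inequality, the last display becomes
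$$\frac{e^{-1}}{k!}\,\mathbb E\,\mathrm{Reg}(F,C)\le\frac{e^{-1}}{k!}\,r_k+o(1).$$
Thus $\limsup_n\mathbb E\,\mathrm{Reg}(F,C)\le r_k$ for every $k$. ∎

### 4.4 Completing the Proofs

*Proof of Theorem 4.2, Part 2.* Suppose the claim fails. Then the hypothesis of Lemma 4.3 holds along some sequence. Apply the lemma with $\alpha'\in(\alpha^*,\alpha)$. We turn its output into an exact hint.

Draw $\tilde V$ from the law of $V$ given $C$, independently of $U$. By (b) and Pinsker's inequality, $(U,V)$ and $(U,\tilde V)$ are at total variation distance $o(1)$. Couple them, with the same $U$, so that $V=\tilde V$ with probability $1-o(1)$.

We claim that $H(V\mid\tilde V)=o(1)$. Let $V^{(k)}$ equal $V$ when $|V|\le k$ and a special symbol otherwise. Then
$$H(V\mid\tilde V)\le H(V^{(k)}\mid\tilde V)+H(V\mid V^{(k)}).$$
For fixed $k$, the first term is $o(1)$ by Fano's inequality. The second does not depend on $n$, and it tends to zero with $k$ because $H(V)$ is finite. This proves the claim.

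Since $I(U;V)\le I(U;\tilde V)+H(V\mid\tilde V)$, property (a) gives
$$I(U;\tilde V)\ge\alpha'I(U;C)-o(1).\tag{9}$$

Let $K$ be the channel $C\to V$. For a distribution $\nu$ on the parameters, define
$$a(\nu)=D(\nu K\|q_cK)-\alpha'D(\nu\|q_c),\qquad r(\nu)=\min_f\ \mathbb E_{c\sim\nu}\mathrm{Reg}(f,c).$$
Both functions are continuous on the simplex. For $a$, this follows by dominated convergence, since the likelihood ratio of $\nu K$ to $q_cK$ is uniformly bounded. The convex hull $\mathcal H$ of the points $(\nu,a(\nu),r(\nu))$ is therefore compact.

Now let $\nu$ be the posterior of $C$ given $U$. The point $(\mathbb E\nu,\mathbb Ea(\nu),\mathbb Er(\nu))$ lies in $\mathcal H$. Its first coordinate is $q_c$. Its second is at least $-o(1)$ by (9), and its third is $o(1)$ by (c). By compactness, $\mathcal H$ contains a point $(q_c,a_0,0)$ with $a_0\ge0$.

Write this point as a finite convex combination of points $(\nu_u,a(\nu_u),r(\nu_u))$, with positive weights. Draw $U^*$ according to these weights, then draw $C\sim\nu_{U^*}$, and then draw $V$ from $C$. We have $C\sim q_c$.

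Since $r\ge0$, every $r(\nu_u)$ is zero, so $U^*$ is a hint. It satisfies $I(U^*;V)-\alpha'I(U^*;C)=a_0\ge0$. This contradicts $\alpha'>\alpha^*$. ∎

*Proof of Corollary 4.1.* Since $\delta\in(0,1)$, every prefix $z$ has positive probability under $p_c$, and the unique optimal prediction on it is bit $|z|+1$ of $c$. So the task is nontrivial and every hint determines $C$. Consequently $I(U;C)=d$ and $I(U;V)=I(C;V)$ for every hint.

The lengths of the examples in $V$ are independent of $C$. Given the lengths, the bits of $C$ are observed through independent channels. Bit $i$ is observed a $\mathrm{Poisson}((d-i+1)/d)$ number of times. Hence $I(C;V)=\sum_{i=1}^d\kappa_\delta(i/d)$. ∎

## References

[BBFST21] G. Brown, M. Bun, V. Feldman, A. Smith, K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? *STOC*, 2021. arXiv:2012.06421.

[CK78] I. Csiszár, J. Körner. Broadcast channels with confidential messages. *IEEE Trans. Inf. Theory*, 1978.

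[Fel20] V. Feldman. Does learning require memorization? A short tale about a long tail. *STOC*, 2020. arXiv:1906.05271.

[FKL25] V. Feldman, G. Kornowski, X. Lyu. Trade-offs in data memorization via strong data processing inequalities. *COLT*, 2025. arXiv:2506.01855.

[FLT26] V. Feldman, X. Lyu, K. Talwar. Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. arXiv:2612.46744.

[Gal68] R. G. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.

[GCP16] Z. Goldfeld, P. Cuff, H. H. Permuter. Semantic-security capacity for wiretap channels of type II. *IEEE Trans. Inf. Theory*, 2016. arXiv:1509.03619.

[HLV18] E. Haramaty, C. H. Lee, E. Viola. Bounded independence plus noise fools products. *SIAM J. Comput.*, 2018.

[Jof74] A. Joffe. On a set of almost deterministic $k$-independent random variables. *Ann. Probab.*, 1974.

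[OW05] E. Ordentlich, M. J. Weinberger. A distribution dependent refinement of Pinsker's inequality. *IEEE Trans. Inf. Theory*, 2005.

[OW84] L. H. Ozarow, A. D. Wyner. Wire-tap channel II. *AT&T Bell Lab. Tech. J.*, 1984.

[PB23] M. Pathegama, A. Barg. Smoothing of binary codes, uniform distributions, and applications. *Entropy*, 2023.

[PW17] Y. Polyanskiy, Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017. arXiv:1508.06025.

[PW24] Y. Polyanskiy, Y. Wu. *Information Theory: From Coding to Learning*. Cambridge University Press, 2024.

[Sam16] A. Samorodnitsky. On the entropy of a noisy function. *IEEE Trans. Inf. Theory*, 2016. arXiv:1508.01464.

[Xu26] P. Xu. Information required to preserve past learning. arXiv:2612.50215.
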